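# The critical nugget for equivalent kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalent kriging replaces the kriging weights by an equivalent kernel and corrects for irregular locations with a series of remainder terms. The method needs a nugget effect, and we ask how large it must be. Every design has a critical nugget, and the series converges exactly when the nugget exceeds it. For a continuous covariance on a compact domain, with locations drawn independently from a known distribution, the largest almost sure limit superior of the critical nugget over all such distributions is exactly $\theta_*^{-1}\limsup_m v_m\log m$. Here $v_m$ is the maximal error variance of the best rank $m$ approximation to the process, and $\theta_*\approx1.256$ solves $e^\theta=1+2\theta$. In particular, for the covariance of any sample continuous Gaussian field, every fixed positive nugget eventually suffices, whatever the design distribution. For periodic Matérn covariances and continuous positive design densities, we find the exact asymptotic size of the critical nugget.

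*Keywords:* Equivalent kernel; Kolmogorov width; Kriging; Matrix concentration; Nugget effect

## 1. Introduction

The cost of kriging a large spatial dataset lies in a dense linear system. One way to avoid that system, inherited from spline smoothing (Silverman, 1984), is to approximate the kriging weights by a kernel that depends only on the number of locations and their limiting distribution. Kleiber and Nychka (2015) developed this idea into equivalent kriging, in which a series of remainder terms accounts for the actual locations. They stress that the method requires a nontrivial nugget effect. How much nugget is enough?

The existing theory gives sufficient conditions. Kleiber and Nychka, following Nychka (1995) and Furrer and Nychka (2007), bound the remainders in the plane under an exponential envelope for the kernel and two of its derivatives. Eggermont and LaRiccia (2006) compare empirical and limiting norms for splines on an interval, with a design density bounded away from zero.

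The remainder operator also appears in kernel ridge regression, where it is controlled by operator Bernstein inequalities (Hsu et al., 2014; see Martinez-Taboada and Ramdas, 2026, for recent refinements). Without assumptions on the design, the resulting condition asks for a nugget growing like $\log n$ (Rudi et al., 2015). Smaller nuggets can be handled under embedding conditions that link the covariance to the design (Fischer and Steinwart, 2020), or under concentration assumptions on the features (Cheng, 2026). Mourtada and Rosasco (2022) avoid the logarithm for every design, but they bound an expected risk, which does not decide whether the series converges.

We give two exact answers for independently sampled locations. Theorem 2 covers every continuous covariance on a compact domain. It determines, with exact constants, the worst case over design distributions of both the limiting critical nugget and the limiting convergence factor of the series. It follows that every fixed positive nugget eventually suffices for every design distribution if and only if rank $m$ models approximate the process with error variance $o(1/\log m)$. No envelope, stationarity or design density is assumed. Theorem 4 covers periodic Matérn covariances and continuous positive densities, where the critical nugget tends to zero, and gives its rate and leading constant.

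### 1.1. Kriging and the remainder series

Let $\mathcal D$ be a compact subset of $\mathbb R^d$, or the unit torus. We observe $Y_i=Z(s_i)+\varepsilon_i$ for $i=1,\dots,n$, where locations may repeat. The process $Z$ has mean zero and a continuous covariance $k\not\equiv0$. The errors have mean zero and variance $\tau^2>0$, and are uncorrelated with each other and with $Z$. Write $\sigma^2=\max_s k(s,s)$ and $k_s=k(\cdot,s)$. Let $\mathcal C$ be the Hilbert space with reproducing kernel $k$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

Let $F_n$ be the empirical distribution of the locations, let $F$ be a probability measure on $\mathcal D$, and put $\lambda=\tau^2/n$. The equivalent kernel $G_\lambda$ is the reproducing kernel of $\mathcal C$ under
$$\langle g,h\rangle_\lambda=\int gh\,dF+\lambda\langle g,h\rangle .$$
Replacing $F$ by $F_n$ gives the kriging weight function $w_n$, and the kriging predictor is $\hat Z(s)=n^{-1}\sum_i w_n(s,s_i)Y_i$. Kleiber and Nychka (2015) expand
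$$w_n(s,t)=\sum_{j=0}^\infty\big(\mathscr R_n^jG_\lambda(\cdot,t)\big)(s),\qquad(\mathscr R_nh)(s)=\int G_\lambda(s,t)h(t)\,d(F-F_n)(t).\tag{1}$$
We write $w_n^{(J)}$ for the sum over $j\le J$, and $\hat Z^{(J)}$ for the predictor with these weights.

## 2. Characterizing the critical nugget

Define the *critical nugget* and the *convergence factor* by
$$\tau_n^2=\sup_{\|h\|\le1}\Big\{\sum_{i=1}^nh(s_i)^2-2n\int h^2dF\Big\},\qquad r_n=\sup_{h\ne0}\frac{|\int h^2\,d(F-F_n)|}{\langle h,h\rangle_\lambda}.\tag{2}$$
The first does not depend on $\tau^2$. The names are justified by the usual spectral criterion for a Neumann series, which here takes the following form.

**Proposition 1.** *For any locations and any $F$, the following are equivalent: (a) the series (1) converges for all $s,t$; (b) $r_n<1$; (c) $\tau^2>\tau_n^2$. When they hold,*
$$|w_n(s,t)-w_n^{(J)}(s,t)|\le\frac{r_n^{J+1}}{1-r_n}\sqrt{G_\lambda(s,s)G_\lambda(t,t)}.\tag{3}$$
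*When they fail, the series diverges at $s=t=s_i$ for some $i$.*

All proofs are in the Appendix. The operator $\mathscr R_n$ is always bounded, so boundedness, the hypothesis stated in Proposition 2 of Kleiber and Nychka (2015), does not by itself give (1). Divergence is caused by clusters: it requires a function $h$ whose mean square over the observed locations is more than twice its mean square under $F$.

## 3. Randomly placed locations

From now on $s_1,s_2,\dots$ are independent draws from $F$, independent of the process and the errors. Prediction errors are computed conditionally on the locations.

### 3.1. Continuous covariances

The relevant feature of the covariance is its squared Kolmogorov width,
$$v_m=\inf_{\dim V\le m}\ \sup_{s\in\mathcal D}\operatorname{dist}(k_s,V)^2,$$
where $V$ ranges over subspaces of $\mathcal C$. This is the smallest maximal error variance attainable by approximating $Z$ with $m$ basis functions and random coefficients. Put
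$$L=\limsup_{m\to\infty}v_m\log m\in[0,\infty],\qquad\psi(\theta)=\frac{e^\theta-1-\theta}{\theta}.$$
The function $\psi$ increases from $\psi(0)=0$ to $\psi(\infty)=\infty$. Let $\theta_*=1.2564\ldots$ solve $\psi(\theta_*)=1$.

**Theorem 2.** *Let $k$ be continuous on the compact set $\mathcal D$. Fix $\tau^2>0$, and let $\vartheta\in[0,\infty]$ solve $\vartheta\psi(\vartheta)=L/\tau^2$. For every $F$, with locations drawn independently from $F$, almost surely*
$$\limsup_{n\to\infty}\tau_n^2\le\frac L{\theta_*},\qquad\limsup_{n\to\infty}r_n\le\psi(\vartheta).$$
*There is a discrete $F$, not depending on $\tau^2$, for which both are equalities almost surely.*

Thus a nugget above $L/\theta_*$ eventually suffices for every design distribution. For a nugget below $L/\theta_*$, some design distribution makes the series diverge for infinitely many $n$.

**Corollary 3.** *In the setting of Theorem 2, the following are equivalent.*

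*(a) $v_m=o(1/\log m)$.*

*(b) For every $F$ and $\tau^2>0$, almost surely (1) converges for all large $n$.*

*(c) For every $F$ and $\tau^2>0$, almost surely $r_n\to0$.*

*They hold if $k$ is the covariance of a Gaussian field with continuous paths. They also hold if $\sup_{|s-t|\le x}\operatorname{Var}(Z(s)-Z(t))=o(1/\log(1/x))$ as $x\to0$.*

*When they hold, for every $F$, $\tau^2>0$ and $\epsilon>0$, almost surely and uniformly in $s,t\in\mathcal D$,*
$$|w_n(s,t)-G_\lambda(s,t)|\le o(1)\sqrt{G_\lambda(s,s)G_\lambda(t,t)},$$
*and both $\hat Z(s)$ and $\hat Z^{(J)}(s)$, with $J=\lceil\epsilon\log n\rceil$, have mean squared error $(1+o(1))\lambda G_\lambda(s,s)$.*

The corollary covers Matérn covariances of any smoothness in any dimension, and multiresolution models with finitely many continuous basis functions. The design may be singular or have a density that vanishes, and $s$ may lie outside its support.

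### 3.2. Matérn covariances

For Matérn covariances $L=0$, so the critical nugget tends to zero. To find its size we work on the unit torus, the natural domain for fast Fourier methods. Suppose
$$k(s,t)=\sum_{j\in\mathbb Z^d}\phi(2\pi j)e^{2\pi ij'(s-t)},\qquad\phi(\omega)\sim c_0|\omega|^{-2\alpha}\ \text{ as }|\omega|\to\infty,\tag{4}$$
where $\phi$ is even and positive, $c_0>0$, $\alpha=\nu+d/2$ and $\nu>0$. The periodization of a Matérn correlation with smoothness $\nu$ and inverse range $a$ has $c_0=(4\pi)^{d/2}\Gamma(\alpha)a^{2\nu}/\Gamma(\nu)$.

For real $g$ in the Sobolev space $H^\alpha(\mathbb R^d)$, with unitary Fourier transform $\hat g$, let $\mathcal E(g)=\int|\omega|^{2\alpha}|\hat g(\omega)|^2d\omega$. Define
$$\Lambda(u)=\inf_{\theta>0}\frac1\theta\Big\{1+\int_{\mathbb R^d}(e^{\theta|u|}-1)\Big\},\qquad\kappa_{\nu,d}=\sup_{\mathcal E(g)=1}\Big\{\Lambda(g^2)-2\int g^2\Big\}.$$
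The functional $\Lambda$ is an Orlicz norm, and $\kappa_{\nu,d}$ is the best constant in the inequality $\Lambda(g^2)\le2\int g^2+\kappa\,\mathcal E(g)$.

**Theorem 4.** *Let $k$ satisfy (4) on the unit torus. Let the locations be independent with a continuous density $f$ whose minimum $f_0$ is positive. Then $0<\kappa_{\nu,d}<\infty$ and*
$$\tau_n^2=(1+o_P(1))\,c_0\,\kappa_{\nu,d}\Big(\frac{\log n}{nf_0}\Big)^{2\nu/d}\log n .$$

A nugget that shrinks with $n$ therefore meets a sharp transition at this value. The order corresponds to the familiar requirement of about $\log n$ observations per bandwidth (Eggermont and LaRiccia, 2006). The theorem supplies the constant and proves divergence below it. Although clusters cause the divergence, the threshold is set by the part of the domain where the density is lowest.

## 4. Illustrations

### 4.1. One-dimensional process

For an exponential covariance on the circle, the variational problem can be solved.

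**Proposition 5.** *For $d=1$ and $\nu=1/2$,*
$$\kappa_{1/2,1}=\Big(4\int_0^{\sqrt{\theta_*}}\sqrt{1+2u^2-e^{u^2}}\,du\Big)^{-2}\approx0.30 .$$

The periodization of $e^{-a|s-t|}$ has $c_0=2a$. With uniform locations its critical nugget is therefore asymptotically about $0.61\,a(\log n)^2/n$.

### 4.2. Divergence under uniform sampling

The extremal design in Theorem 2 is discrete, but divergence does not require an unusual design.

**Proposition 6.** *Let $F$ be uniform on $[0,1]^d$, and let $k$ be the continuous isotropic covariance*
$$k(s,t)=\sum_{j\ge1}j^{-2}\exp\big(-|s-t|^2/(2\rho_j^2)\big),\qquad\rho_j=2^{-j^3}.$$
*Then $\limsup_n\tau_n^2=\infty$ almost surely. For every fixed nugget, (1) diverges for infinitely many $n$.*

## 5. Discussion

Under independent sampling, the nugget that equivalent kriging needs in the worst case is determined by how well low rank models approximate the process. Any fixed positive nugget eventually suffices as soon as $v_m=o(1/\log m)$, a rate far too slow to make low rank kriging itself attractive.

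Three limitations remain. The distribution $F$ is known, whereas in applications it may be estimated from the locations. Theorem 2 does not say how large $n$ must be for a given $F$. Theorem 4 is proved only on the torus. On a domain with an edge, clusters near the edge may change the constant, and we have not determined whether they do.

## Appendix

Write $(y\otimes y)h=\langle y,h\rangle y$, and let $T=\int k_s\otimes k_s\,dF$ and $T_n=\int k_s\otimes k_s\,dF_n$. These are positive operators on $\mathcal C$ with trace at most $\sigma^2$. The symbol $\preceq$ denotes the positive semidefinite order.

**Proof of Proposition 1.** With $G_t=G_\lambda(\cdot,t)$, the definitions give
$$G_t=(T+\lambda)^{-1}k_t,\qquad\mathscr R_n=(T+\lambda)^{-1}(T-T_n),\qquad w_n(\cdot,t)=(T_n+\lambda)^{-1}k_t=(I-\mathscr R_n)^{-1}G_t .$$
Hence $\langle\mathscr R_ng,h\rangle_\lambda=\int gh\,d(F-F_n)$. So $\mathscr R_n$ is compact and self-adjoint for $\langle\cdot,\cdot\rangle_\lambda$, has norm $r_n$, and has all its eigenvalues below $1$.

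It follows that $r_n\ge1$ if and only if $\langle\mathscr R_nh,h\rangle_\lambda\le-\|h\|_\lambda^2$ for some $h\ne0$. This inequality reads $n\langle(T_n-2T)h,h\rangle\ge\tau^2\|h\|^2$. By compactness, it has a nonzero solution if and only if $\tau_n^2\ge\tau^2$. Thus (b) and (c) are equivalent.

If $r_n<1$, the difference in (3) is $\langle\mathscr R_n^{J+1}(I-\mathscr R_n)^{-1}G_t,G_s\rangle_\lambda$. Since $\|G_s\|_\lambda^2=G_\lambda(s,s)$, we obtain (3) and (a).

If $r_n\ge1$, take an eigenfunction $e$ with $\|e\|_\lambda=1$ and eigenvalue at most $-1$. Then $\int e^2dF_n>0$, so $e(s_i)\ne0$ for some $i$. At $s=t=s_i$, the term of order $2j$ in (1) is $\|\mathscr R_n^jG_{s_i}\|_\lambda^2\ge e(s_i)^2$, and the series diverges. □

The proof of Theorem 2 requires four lemmas. The first is a matrix Chernoff bound in which the dimension is replaced by a sum over the individual vectors. This idea comes from the dimension-free form of Rudelson's (1999) inequality due to van Handel (2018, Section 7), proved there by chaining with unspecified constants. We need the exact exponent, and obtain it from a weighted Gram–Schmidt basis. Throughout, $e^{-\theta/0}=0$.

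**Lemma 7.** *Let $y_1,\dots,y_N$ be vectors in a Hilbert space, let $\delta_1,\dots,\delta_N$ be independent Bernoulli$(p)$ variables, and let $\theta>0$. Except with probability at most $2\sum_ie^{-\theta/\|y_i\|^2}$, every $h$ satisfies*
$$\Big|\sum_i(\delta_i-p)\langle y_i,h\rangle^2\Big|\le\psi(\theta)\,p\sum_i\langle y_i,h\rangle^2+\|h\|^2 .$$

**Proof.** Discard zero vectors, order the rest by decreasing norm, and work in their span. Gram–Schmidt gives an orthonormal basis $\{e_i\}$, indexed by those $i$ for which $y_i$ is not in the span of its predecessors. Define $\Theta e_i=\theta\|y_i\|^{-2}e_i$. Since $y_j$ lies in the span of $\{e_i:i\le j\}$, we have $\|\Theta^{1/2}y_j\|^2\le\theta$. Thus $M_j=\Theta^{1/2}y_j\otimes\Theta^{1/2}y_j$ has spectrum in $[0,\theta]$.

For $x\in[0,\theta]$,
$$\log\mathbb Ee^{\pm(\delta_j-p)x}\le p(e^{\pm x}-1\mp x)\le p\psi(\theta)x .$$
Therefore $X_j=\{\pm(\delta_j-p)-p\psi(\theta)\}M_j$ satisfies $\log\mathbb Ee^{X_j}\preceq0$.

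For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3). Applying this to each $X_j$ in turn, and using monotonicity of the trace exponential,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jX_j-\Theta\Big)\le\operatorname{tr}e^{-\Theta}\le\sum_ie^{-\theta/\|y_i\|^2}.$$
If $h$ violates the claim, then for one choice of sign the quadratic form of $\sum_jX_j-\Theta$ is positive at $\Theta^{-1/2}h$. The trace exponential then exceeds $1$, and Markov's inequality finishes the proof. □

We pass to a continuous population by using a much larger auxiliary sample, a device of Devroye (1982).

**Lemma 8.** *Let $\Pi$ be a Poisson process on $\mathcal D$ with finite intensity measure $\mu$. Let $A$ be a bounded, positive, invertible operator on $\mathcal C$, and suppose $\ell(s)=\langle A^{-1}k_s,k_s\rangle\le K$ for all $s$. For $\theta,\eta>0$ there is $C=C(\theta,\eta,K)$ such that, except with probability at most $C\int e^{-\theta/\ell}d\mu$, every $h\in\mathcal C$ satisfies*
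$$\Big|\sum_{s\in\Pi}h(s)^2-\int h^2d\mu\Big|\le(\psi(\theta)+\eta)\int h^2d\mu+(1+\eta)\langle Ah,h\rangle.\tag{5}$$

**Proof.** Write $\psi=\psi(\theta)$. Normalize $\langle Ah,h\rangle=1$, so that $h^2\le K$. Let $\Pi'$ be an independent Poisson process with intensity $M\mu$, and put
$$p=\frac1{M+1},\qquad S=\sum_\Pi h^2,\qquad Q=\frac1M\sum_{\Pi'}h^2,\qquad D=\int h^2d\mu .$$
Given the superposition of $\Pi$ and $\Pi'$, each of its points belongs to $\Pi$ independently with probability $p$. Apply Lemma 7 to the vectors $A^{-1/2}k_s$ at these points, with $A^{1/2}h$ in place of $h$. Outside an event $E'$ of probability at most $2(M+1)\int e^{-\theta/\ell}d\mu$, all normalized $h$ satisfy
$$(1-p)|S-Q|\le\psi\,(Q+p|S-Q|)+1.\tag{6}$$

Let $E$ be the event that (5) fails. On $E$, choose the first violating $h$ from a fixed countable dense set of normalized functions. This choice depends only on $\Pi$. Given $\Pi$, the variable $Q$ has mean $D$ and variance at most $KD/M$. By Chebyshev's inequality, with conditional probability at least $1/2$,
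$$|Q-D|\le\sqrt{2KD/M}\le\epsilon(D+1),\qquad\epsilon=\sqrt{K/M}.$$
If (6) also held, then for $M$ large enough in terms of $\theta,\eta,K$ we would have
$$|S-D|\le\epsilon(D+1)+\frac{\psi D+\psi\epsilon(D+1)+1}{1-p(1+\psi)}\le(\psi+\eta)D+1+\eta ,$$
contrary to the choice of $h$. Hence $P(E)\le2P(E')$. □

The next lemma bounds the mass on which $\ell$ is large, summed over a geometric sequence of sample sizes. It combines the log-determinant telescoping of sequential regression (Lai and Wei, 1982) with Ismagilov's (1968) comparison of widths and eigenvalues.

**Lemma 9.** *Fix $\eta,b>0$ and $q>1$, and put $\gamma=\eta(1-1/q)$. For $j\ge0$ let $A_j=\eta q^jT+bI$ and $\ell_j(s)=\langle A_j^{-1}k_s,k_s\rangle$. If $m\ge1$ and $v_m<b\delta$, then*
$$W(\delta):=\sum_{j\ge0}q^jF\{\ell_j>\delta\}\le\frac{\sigma^2m}{\gamma b\,(\delta-v_m/b)^2}.$$

**Proof.** Let $E_j=\{\ell_j>\delta\}$, and define
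$$U_j=\gamma q^j\int_{E_j}k_s\otimes k_s\,dF,\qquad B_j=bI+\sum_{i\le j}U_i,\qquad B_{-1}=bI .$$
Summing the geometric series shows that $B_j\preceq A_j$. Apply $x\le-\log(1-x)$ to the eigenvalues of $B_j^{-1/2}U_jB_j^{-1/2}$. In terms of Fredholm determinants,
$$\gamma\delta q^jF(E_j)\le\operatorname{tr}(A_j^{-1}U_j)\le\operatorname{tr}(B_j^{-1}U_j)\le\log\det(B_j/b)-\log\det(B_{j-1}/b).$$

Fix $J$ and put $X=\gamma\sum_{j\le J}q^jF(E_j)$. Let $u_1\ge u_2\ge\cdots$ be the eigenvalues of $U=\sum_{j\le J}U_j$. Their sum is at most $\sigma^2X$. For any orthogonal projection $P$ of rank at most $m$ we have $\sum_{i>m}u_i\le\operatorname{tr}((I-P)U)$, and so $\sum_{i>m}u_i\le v_mX$. Telescoping, and using $\log(1+x)\le\min(x,\sqrt x)$,
$$\delta X\le\sum_i\log(1+u_i/b)\le\sigma\sqrt{mX/b}+v_mX/b .$$
Solve for $X$ and let $J\to\infty$. □

The last lemma is a standard occupancy estimate.

**Lemma 10.** *For each $j$, suppose there are $N_j\ge j$ disjoint sets, each of $F$-probability $p_j>0$. Let $u>1$ and $\beta>0$ satisfy $\beta(u\log u-u+1)<1$, and put $n_j=\lfloor\beta p_j^{-1}\log N_j\rfloor$. Almost surely, for all large $j$, one of the sets contains at least $u\beta\log N_j$ of the first $n_j$ locations.*

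**Proof.** Drop the index $j$, note that $p\le1/N$, and let $M=\lceil u\beta\log N\rceil$. By Stirling's formula, a given set contains exactly $M$ locations with probability at least
$$\frac{((n-M)p)^M}{M!}(1-p)^n=N^{-\beta(u\log u-u+1)+o(1)}.$$
For multinomial counts, the probability that all lie below $M$ is at most the product of the individual probabilities (Mallows, 1968). For large $j$ it is therefore at most $\exp(-N_j^\epsilon)$, for some $\epsilon>0$. The Borel–Cantelli lemma applies. □

**Proof of Theorem 2.** For $r>0$ define
$$\Delta_n^\pm(r)=\sup_{\|h\|\le1}\Big\{\pm\Big(\sum_{i\le n}h(s_i)^2-n\int h^2dF\Big)-rn\int h^2dF\Big\}.$$
Then $\tau_n^2=\Delta_n^+(1)$, and $r_n\le r$ if and only if both $\Delta_n^\pm(r)\le r\tau^2$. We show that for every $\theta>0$, almost surely,
$$\limsup_n\Delta_n^\pm(\psi(\theta))\le L/\theta\quad\text{for every }F,\tag{7}$$
$$\limsup_n\Delta_n^+(\psi(\theta))\ge L/\theta\quad\text{for one discrete }F\text{ not depending on }\theta.\tag{8}$$
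Taking $\theta=\theta_*$ gives the assertions about $\tau_n^2$. Those about $r_n$ follow because $L/\theta<\psi(\theta)\tau^2$ for $\theta>\vartheta$, while the reverse strict inequality holds for $\theta<\vartheta$.

*Upper bound.* Assume $L<\infty$. Fix $\theta>0$, $b>L/\theta$, $\eta>0$ and $q>1$, and choose $L<L_1<L_2<b\theta$. For large $x$, the integer $m=\lceil\exp(L_2x/b)\rceil$ satisfies
$$v_m\le\frac{L_1}{\log m}\le\frac{L_1}{L_2}\cdot\frac bx .$$
Lemma 9 gives $W(1/x)=O(x^2e^{L_2x/b})$ as $x\to\infty$. Since $W(1/x)$ is nondecreasing in $x$,
$$\sum_jq^j\int e^{-\theta/\ell_j}dF=\int_0^\infty\theta e^{-\theta x}\,W(1/x)\,dx<\infty.\tag{9}$$

Let $\mathcal N$ be a unit rate Poisson counting process independent of the locations. The first $\mathcal N(q^j)$ locations form a Poisson process with intensity $q^jF$. Apply Lemma 8 with $A=A_j$ and $K=\sigma^2/b$. By (9) and the Borel–Cantelli lemma, almost surely, for all large $j$ and all $\|h\|\le1$,
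$$\Big|\sum_{i\le\mathcal N(q^j)}h(s_i)^2-q^j\int h^2dF\Big|\le\tilde\psi\,q^j\int h^2dF+(1+\eta)b,$$
where $\tilde\psi=\psi(\theta)+\eta(2+\eta)$.

If $\mathcal N(q^j)\le n<\mathcal N(q^{j+1})$ and $n$ is large, then $q^j$ and $q^{j+1}$ lie in $[nq^{-2},nq^2]$. Monotonicity of the sums gives
$$(q^{-2}-\tilde\psi q^2)\,n\int h^2dF-(1+\eta)b\le\sum_{i\le n}h(s_i)^2\le(1+\tilde\psi)q^2\,n\int h^2dF+(1+\eta)b .$$
For any $r>\psi(\theta)$, let $\eta\downarrow0$, $q\downarrow1$ and $b\downarrow L/\theta$ along sequences. This yields $\limsup_n\Delta_n^\pm(r)\le L/\theta$. Letting $\theta$ increase to $\psi^{-1}(r)$ proves (7).

*Lower bound.* Since $\Delta_n^+\ge0$, we may assume $L>0$. Then $\mathcal C$ is infinite dimensional. Choose $m_1\ge2$ and $m_{j+1}\ge2m_j$ with $v_{m_j}\log m_j\to L$. Put $m_0=-1$ and $N_j=m_j-m_{j-1}$, so that $N_j\ge j$ and $\log N_j\sim\log m_j$.

We use points of maximal determinant, as Takhanov (2026) does in greedy form to relate widths to worst case eigenvalues. Given $S_1,\dots,S_{j-1}$, choose a set $S_j$ of $N_j$ points that maximizes the determinant of the covariance matrix on $S_1\cup\dots\cup S_j$. The maximum exists by compactness, and it is positive by induction because $\mathcal C$ is infinite dimensional.

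Fix $x\in S_j$, and let $V$ be the span of the $k_s$ at the other $m_j$ points. The determinant is $\operatorname{dist}(k_x,V)^2$ times a factor that does not involve $x$. Thus $x$ maximizes this squared distance, which is therefore at least $v_{m_j}$. Normalizing the component of $k_x$ orthogonal to $V$ gives a function $h_x$ with $\|h_x\|=1$ and $h_x(x)^2\ge v_{m_j}$, which vanishes at the other $m_j$ points.

Let $F$ give mass $p_j>0$ to each point of $S_j$, where the masses decrease fast enough that
$$\sum_jN_jp_j=1,\qquad\sum_{i>j}N_ip_i\le p_j/N_j .$$
Apply Lemma 10 to the points of $S_j$, with $u=e^\theta$. For every $x\in S_j$,
$$n_j\int h_x^2\,dF\le\beta\log N_j\,\big(h_x(x)^2+\sigma^2/N_j\big).$$
Also $u-1-\psi(\theta)=(u\log u-u+1)/\theta>0$. Taking for $x$ the point supplied by Lemma 10, we find that almost surely, for large $j$,
$$\Delta_{n_j}^+(\psi(\theta))\ge\frac{\beta(u\log u-u+1)}{\theta}\,v_{m_j}\log N_j-o(1).$$
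Let $j\to\infty$, and then let $\beta(u\log u-u+1)\uparrow1$. This proves (8). □

**Proof of Corollary 3.** The equivalences follow from Theorem 2 and Proposition 1.

Since $\|k_s-k_t\|^2=\operatorname{Var}(Z(s)-Z(t))$, a cover of $\mathcal D$ by $m$ balls of radius $x$ in this pseudometric gives $v_m\le x^2$. For a sample continuous Gaussian field, the covering numbers $N(x)$ satisfy $x^2\log N(x)\to0$ by Sudakov's theorem (Ledoux and Talagrand, 1991, Corollary 3.19), and (a) follows. Under the variogram condition, cover $\mathcal D$ by $m$ Euclidean balls of radius $O(m^{-1/d})$.

The kriging variance is $\lambda w_n(s,s)$. The claims about $w_n$ and $\hat Z$ therefore follow from (3) with $J=0$.

For the truncated predictor, $\hat Z-\hat Z^{(J)}=\mathscr R_n^{J+1}\hat Z$. As an element of $\mathcal C$, $\hat Z$ has covariance operator $T_n(T_n+\lambda)^{-1}\preceq I$. Moreover $(\mathscr R_n^{J+1}\hat Z)(s)=\langle\hat Z,(T+\lambda)\mathscr R_n^{J+1}G_s\rangle$. Hence
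$$\mathbb E\big(\hat Z(s)-\hat Z^{(J)}(s)\big)^2\le(\sigma^2+\lambda)\|\mathscr R_n^{J+1}G_s\|_\lambda^2\le\Big(1+\frac{n\sigma^2}{\tau^2}\Big)r_n^{2J+2}\,\lambda G_\lambda(s,s).$$
The kriging error is uncorrelated with the data, so the left side is the excess mean squared error of $\hat Z^{(J)}(s)$. Finally, $nr_n^{2J+2}\to0$ when $r_n\to0$ and $J=\lceil\epsilon\log n\rceil$. □

We turn to Theorem 4. Its proof combines the Erdős and Rényi (1970) law for local averages with IMS localization (Cycon et al., 1987). A related reduction to a variational problem appears in Merkl and Wüthrich (2001), for Schrödinger operators with scaled Poisson potentials.

Let $\kappa(c)$ be defined like $\kappa_{\nu,d}$, with $c>1$ in place of $2$. We record four facts.

First, $\Lambda$ is a monotone norm on $L^1\cap L^\infty$, and $\Lambda(u)\le\|u\|_\infty+2\|u\|_1$. Since $\alpha>d/2$, the map $g\mapsto\Lambda(g^2)$ is continuous on $H^\alpha$.

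Second, $e^x-1\ge x+x^2/2$ gives $\Lambda(g^2)\ge\int g^2+(2\int g^4)^{1/2}$. Taking a narrow bump for $g$ shows that $\kappa(c)>0$.

Third, choose $\theta_0$ with $1+\psi(\theta_0)=(1+c)/2$. Taking $\theta=\theta_0/\|g\|_\infty^2$ gives
$$\Lambda(g^2)\le\|g\|_\infty^2/\theta_0+\tfrac{1+c}2\int g^2 .$$
The Sobolev bound $\|g\|_\infty^2\le\epsilon\int g^2+C_\epsilon\mathcal E(g)$ shows that $\kappa(c)<\infty$. Being convex, $\kappa$ is continuous on $(1,\infty)$.

Fourth, for $\varphi\ge1$ let $\Lambda_\varphi$ be $\Lambda$ with its integral multiplied by $\varphi$. Applying the definition of $\kappa(c)$ to $g(\varphi^{-1/d}\,\cdot)$, whose energy is $\varphi^{-2\nu/d}\mathcal E(g)$, gives
$$\Lambda_\varphi(g^2)\le c\varphi\int g^2+\kappa(c)\,\mathcal E(g).\tag{10}$$

Put $\rho=(\log n/(nf_0))^{1/d}$. Differences on the torus are represented by the vector nearest the origin, and $B_R$ is the ball of radius $R$ about the origin.

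**Lemma 11.** *Under the assumptions of Theorem 4, fix $1<c<c'$, $\kappa'>\kappa(c)$ and $R>0$. With probability tending to one, for all $z$ in the torus and all $g\in H^\alpha$ supported in $B_R$,*
$$\frac1{\log n}\sum_ig\Big(\frac{s_i-z}\rho\Big)^2\le\frac{c'}{f_0}\int g(x)^2f(z+\rho x)\,dx+\kappa'\mathcal E(g).\tag{11}$$

**Proof.** Moving $z$ and translating $g$ to compensate changes neither side. We may therefore restrict $z$ to a $\rho$-net with $O(n)$ points, provided we allow supports in $B=B_{R+1}$. By uniform continuity of $f$, there is a fixed finite set $\Phi\subset[1,\infty)$ such that, for large $n$, each $z$ has some $\varphi\in\Phi$ with
$$(c/c')\varphi\le f(z+\rho x)/f_0\le\varphi\qquad(x\in B).$$

Normalize $\mathcal E(g)=1$. The resulting functions supported in $B$ are bounded in $H^\alpha$ by the Poincaré inequality, and so are precompact in the uniform norm. Given $\zeta>0$, there is thus a finite family $\mathcal U$ such that every such $g$ has some $u\in\mathcal U$ with $g^2\le u\le g^2+2\zeta1_B$.

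For each $z$, with its $\varphi$, and each $u\in\mathcal U$,
$$\mathbb E\exp\Big(\theta\sum_iu\big((s_i-z)/\rho\big)\Big)\le\exp\Big(\varphi\log n\int(e^{\theta u}-1)\Big).$$
Choose $\theta$ with $1+\varphi\int(e^{\theta u}-1)<\theta(\Lambda_\varphi(u)+\zeta)$. By Markov's inequality, the sum exceeds $(\Lambda_\varphi(u)+\zeta)\log n$ with probability at most $n^{-1-\epsilon}$. One $\epsilon>0$ serves for the finitely many pairs $(u,\varphi)$.

A union bound and (10) now show that, with probability tending to one, the left side of (11) is always at most
$$c\varphi\int g^2+\kappa(c)+2\zeta\Lambda_\varphi(1_B)+\zeta .$$
For small $\zeta$, this is at most the right side. □

**Proof of Theorem 4.** Note that $nf_0\rho^{2\alpha}=\rho^{2\nu}\log n$. If $h$ has Fourier coefficients $h_j$, then $\|h\|^2=\sum_j|h_j|^2/\phi(2\pi j)$.

*Upper bound.* Fix $1<c<c'<2$, $\kappa'>\kappa(c)$ and $\epsilon>0$. Let $\chi$ be smooth and supported in $B_1$, with $\int\chi^2=1$. For a real trigonometric polynomial $h$, put $g_z(x)=R^{-d/2}\chi(x/R)h(z+\rho x)$. Integrating over the torus and using Parseval's identity,
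$$\begin{aligned}\int\mathcal E(g_z)\,dz&=\sum_j|h_j|^2\int|2\pi\rho j+\xi/R|^{2\alpha}|\hat\chi(\xi)|^2d\xi\\&\le(1+\epsilon)^2c_0\rho^{2\alpha}\|h\|^2+C_\epsilon(\rho^{2\alpha}+R^{-2\alpha})\int h(s)^2ds .\end{aligned}$$
Here we used $|x+y|^{2\alpha}\le(1+\epsilon)|x|^{2\alpha}+C|y|^{2\alpha}$ and $|2\pi j|^{2\alpha}\le(1+\epsilon)c_0/\phi(2\pi j)+C$, with $C$ depending on $\epsilon$.

Choose $R$ with $\kappa'C_\epsilon R^{-2\alpha}<2-c'$. Apply (11) to $g_z$, integrate over $z$, and multiply by $nf_0$. Since $f_0\int h^2ds\le\int h^2dF$, with probability tending to one all such $h$ satisfy
$$\sum_ih(s_i)^2\le2n\int h^2dF+(1+\epsilon)^2\kappa'c_0\,\rho^{2\nu}\log n\,\|h\|^2 .$$
These $h$ are dense in $\mathcal C$. By continuity of $\kappa$, the factor $(1+\epsilon)^2\kappa'$ can be made arbitrarily close to $\kappa(2)=\kappa_{\nu,d}$.

*Lower bound.* Fix a smooth, compactly supported $g$ with $\mathcal E(g)=1$, a number $y$ with $\int g^2<y<\Lambda(g^2)$, and $0<\epsilon<1$. Inside a fixed ball on which $f\le(1+\epsilon)f_0$, place on the order of $n/\log n$ functions $h=g((\cdot-z)/\rho)$ with disjoint supports. Their Fourier coefficients satisfy $|h_j|=(2\pi)^{d/2}\rho^d|\hat g(2\pi\rho j)|$. A Riemann sum and a change of variables give, respectively,
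$$\|h\|^2\sim\frac{\rho^{-2\nu}}{c_0},\qquad n\int h^2dF\le(1+\epsilon)\log n\int g^2 .$$

Take a Poisson number of the locations, with mean $(1-\epsilon)n$, and keep each with probability $f_0/f(s_i)$. The result is a homogeneous Poisson process, contained in the first $n$ locations with probability tending to one. The sums of the various $h^2$ over this process are independent, each with cumulant generating function $(1-\epsilon)\log n\int(e^{\theta g^2}-1)$.

By Cramér's theorem, each sum is at least $(1-\epsilon)y\log n$ with probability $n^{-(1-\epsilon)\mathcal I+o(1)}$, where
$$\mathcal I=\sup_{\theta>0}\Big\{\theta y-\int(e^{\theta g^2}-1)\Big\}\le1$$
because $y<\Lambda(g^2)$. With probability tending to one, at least one sum is this large, and then
$$\tau_n^2\ge(1+o(1))\,c_0\rho^{2\nu}\log n\,\Big\{(1-\epsilon)y-(1+\epsilon)\int g^2\Big\}.$$
Let $\epsilon\downarrow0$ and $y\uparrow\Lambda(g^2)$. Smooth compactly supported functions are dense in $H^\alpha$, so the supremum over $g$ gives $\kappa_{\nu,d}$. □

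**Proof of Proposition 5.** Let $u_*=\sqrt{\theta_*}$ and $V(u)=1+2u^2-e^{u^2}$, so that $V\ge0$ on $[-u_*,u_*]$. Let $\kappa_0$ be the claimed value. Here $\mathcal E(g)=\int g'^2$ and
$$\Lambda(g^2)-2\int g^2=\inf_{\theta>0}\frac1\theta\Big\{1-\int V(\sqrt\theta\,g)\Big\}.\tag{12}$$
Given $g$ with $\mathcal E(g)=1$, choose $\theta$ so that $u=\sqrt\theta\,g$ has maximum modulus $u_*$. Since $u$ vanishes at $\pm\infty$,
$$\kappa_0\theta+\int V(u)\ge2\sqrt{\kappa_0}\int|u'|\sqrt{V(u)}\ge4\sqrt{\kappa_0}\int_0^{u_*}\sqrt V=1.\tag{13}$$
By (12), $\kappa_{1/2,1}\le\kappa_0$.

Conversely, $V$ has a simple zero at $u_*$ and $V(u)\sim u^2$ at $0$. So $\kappa_0u'^2=V(u)$ has an even, exponentially decaying solution with $u(0)=u_*$ that decreases on $(0,\infty)$. It satisfies $2\kappa_0u''=V'(u)$ and gives equality in (13). The function
$$H(\theta)=\theta\kappa_0\int u'^2+\int V(\sqrt\theta\,u)$$
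is concave, with $H(1)=1$ and $H'(1)=\kappa_0\int(u'^2+uu'')=0$. Hence $H\le1$, and (12) gives $\Lambda(u^2)-2\int u^2\ge\kappa_0\,\mathcal E(u)$. □

**Proof of Proposition 6.** Divide $[0,1]^d$ into $N_j=\rho_j^{-d}$ equal cubes. For a cube with center $z$, let $h=\exp(-|\cdot-z|^2/(2\rho_j^2))$. Since $k$ minus its $j$th term is a covariance, $\|h\|^2\le j^2$. Also $h^2\ge e^{-d/4}$ on the cube, and $\int h^2dF\le\pi^{d/2}/N_j$.

Apply Lemma 10 with $u=e^{d/4}(1+2\pi^{d/2})$ and any admissible $\beta$. Almost surely, for large $j$,
$$\tau_{n_j}^2\ge j^{-2}\beta\log N_j=\beta\,d\,j\log2 ,$$
which tends to infinity. □
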